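# Non-Expansive First-Order Methods in Fixed Dimension: Boundedly Many Spirals and Prediction from Polylogarithmically Many Evaluations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the whole trajectory of a first-order method, assuming only that its fixed-point operator is non-expansive on Euclidean $\mathbb{R}^n$ and has a fixed point within distance $D$ of the starting point. We first show that, up to an error $\varepsilon D$, the trajectory is a concatenation of at most $C_n\varepsilon^{-2}$ orbits of orthogonal matrices, where $C_n$ depends only on $n$. From the same analysis we obtain a deterministic linear prediction scheme which reproduces the first $s$ iterates within $\varepsilon D$ from at most $C_n\varepsilon^{-2n}(\log s)^{2n}$ exact evaluations of the operator. Only evaluations are counted, not arithmetic. Finally, we show that the exponent $2$ in the first bound cannot be lowered uniformly in $n$, and that for $n\ge2$ deterministic prediction needs at least of order $\log s$ evaluations and, for large $s$, a power of $1/\varepsilon$ proportional to $n$.**

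## I. Introduction

Many first-order methods of convex optimisation are fixed-point iterations

$$z_{k+1}=\mathcal F(z_k), \tag{I.1}$$

where $\mathcal F:\mathbb R^n\to\mathbb R^n$ has a fixed point and is non-expansive, meaning that $\|\mathcal F(x)-\mathcal F(x')\|\le\|x-x'\|$ for a Euclidean norm. We write $\mathbf{FoM}$ for the class of all such operators. For solvable convex problems and the usual step-sizes, it contains Forward–Backward and Douglas–Rachford splitting [3] and, in a suitable inner product, Primal–Dual splitting [4].

Poon and Liang [1], [2] showed that the eventual trajectory of these methods is a straight line or a spiral, and proposed to save evaluations of $\mathcal F$ by predicting it $s$ steps ahead. Their analysis uses partial smoothness and non-degeneracy, and local polyhedrality for the spirals. It applies once the active manifolds have been identified. They suggest in [1] that the regularity is far more general. This leaves two questions.

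1. Is the trajectory regular for every $\mathcal F\in\mathbf{FoM}$, from the first iteration on?
2. Can $s$ steps always be predicted, with a guaranteed error, from far fewer than $s$ evaluations?

In every fixed dimension both answers are positive (Theorems II.1 and III.1). No smoothness, error bound, definability or convergence is assumed, and the constants do not depend on $\mathcal F$. The results concern worst-case complexity: the bounds grow quickly with $n$, and we make no claim of practical efficiency.

Two classical facts are closest to Theorem II.1. A non-expansive map acts isometrically on the limit set of an orbit [5], but this says nothing about the transient. Gradient trajectories of convex functions have length at most $C_nD$ [6], [7], and so do those of Forward–Backward splitting with small step-size [8]. This fails for Douglas–Rachford splitting: on two lines at angle $\omega$ the length is $D\cot(\omega/2)$. Theorem II.1 gives a uniform bound which allows for rotation.

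As for prediction, polynomial extrapolation is exact for affine $\mathcal F$ at sufficiently high order [9], [10]. Parallel-in-time methods [11] distribute the evaluations among processors. Cutting-plane methods find a point of small residual with logarithmically many evaluations [12], but that point need not be close to any iterate or to the limit of (I.1). We know of no earlier polylogarithmic bound for following the trajectory itself.

Throughout, $A\lesssim B$ means $A\le C_nB$, where $C_n>0$ depends only on $n$ and may change from line to line.

## II. Trajectory of first-order methods

**Theorem II.1.** *Let $\mathcal F\in\mathbf{FoM}$, let $z^\star$ be any of its fixed points, $D=\|z_0-z^\star\|$ and $\varepsilon\in]0,1]$. Then $\mathbb N$ can be partitioned into at most $C_n\varepsilon^{-2}$ intervals with the following property. For each interval $I$, with first element $a$, there is an orthogonal matrix $U$ such that*

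$$\|(z_k-z^\star)-U^{k-a}(z_a-z^\star)\|\le\varepsilon D\qquad\text{for all }k\in I.$$

An orbit of $U$ is a superposition of circular motions. It satisfies a linear recurrence of order $n$, which is the kind of model fitted in [1]. The intervals may be arbitrarily long, and the last one is infinite. The theorem can also be restarted at any iterate. So if $z_k\to z^\star$, then $C_n\varepsilon^{-2}$ pieces describe each halving of the error to relative accuracy $\varepsilon$, however slow the convergence.

The idea of the proof is as follows. Take $z^\star=0$. Up to summable errors, the products $\langle z_i,z_j\rangle$ can only increase when both indices advance, and their total increase telescopes. This forces the dominant principal directions of the trajectory to rotate rigidly. We split them off and repeat in the orthogonal complement.

### A. Splitting off a rotation

The first lemma analyses the least-squares linear predictor, which also underlies dynamic mode decomposition [13].

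**Lemma II.2.** *Let $V\subset\mathbb R^n$ be a subspace, $m\ge1$, $r>0$, and let $w_0,\dots,w_m\in V$ satisfy $r/2\le\|w_j\|\le4r$. For $u,v\in V$ define*

$$\beta(u,v)\stackrel{\text{def}}{=}\frac1m\sum_{j<m}\big|\langle w_j,u\rangle-\langle w_{j+1},v\rangle\big|,\qquad \kappa_0\stackrel{\text{def}}{=}\frac{r^2}m+\frac1m\sum_{j<m}\beta(w_j,w_{j+1}).$$

*There are a non-zero subspace of $V$, with orthogonal projector $\Pi$, and an orthogonal map $U$ of this subspace, such that for all $u,v\in V$*

$$r\|\Pi v-U\Pi u\|\lesssim\beta(u,v)+\kappa_0\,(\|u\|+\|v\|)/r. \tag{II.1}$$

*Proof.* By scaling, assume $r=1$. Let $S$, $S'$ and $H$ be the averages over $j<m$ of $w_jw_j^T$, $w_{j+1}w_{j+1}^T$ and $w_{j+1}w_j^T$, seen as operators on $V$. Their norms are at most $16$, and $\|S-S'\|\le16/m$. The vector $Hu-S'v$ is the average of $w_{j+1}(\langle w_j,u\rangle-\langle w_{j+1},v\rangle)$, so

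$$\|Sv-Hu\|\le4\beta(u,v)+16\|v\|/m. \tag{II.2}$$

Apply this with $(u,v)=(w_j,w_{j+1})$. Multiplying $Sw_{j+1}-Hw_j$ on the right by $w_j^T$, or by $w_{j+1}^T$, and averaging gives

$$\|SH-HS\|\lesssim\kappa_0,\qquad\|S^2-HH^T\|\lesssim\kappa_0 .$$

List the eigenvalues of $S$ in decreasing order and append $0$. Since $\operatorname{tr}S\ge1/4$, the largest gap in this list is at least $1/(4n^2)$. Let $\Pi$ project onto the eigenvectors above that gap, and let $S_1,H_1$ be the compressions of $S,H$ to its range. Then $\|S_1^{-1}\|\le4n^2$.

Written in an eigenbasis of $S$, the commutator bound gives $\|\Pi H(\mathrm{Id}-\Pi)\|\lesssim\kappa_0$. Hence $\|S_1^2-H_1H_1^T\|\lesssim\kappa_0$, and $A=S_1^{-1}H_1$ satisfies $\|AA^T-\mathrm{Id}\|\lesssim\kappa_0$. As $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, an orthogonal polar factor $U$ of $A$ satisfies $\|A-U\|\lesssim\kappa_0$. Applying $S_1^{-1}\Pi$ to $Sv-Hu$ and using (II.2) proves (II.1). ∎

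### B. Chains, frames and runs

In this part we assume $\mathcal F(0)=0$ and write $\hat x=(x,\mathcal F(x))$. For a subspace $V$ with orthogonal projector $P$, define

$$[(u,v),(u',v')]_V\stackrel{\text{def}}{=}\langle Pu,Pu'\rangle-\langle Pv,Pv'\rangle,\qquad Q_V(X)\stackrel{\text{def}}{=}[X,X]_V ,$$

and let $Q=Q_{\mathbb R^n}$. Non-expansiveness says that $Q(\hat x-\hat x')\ge0$.

To treat exact and predicted trajectories together, call $(y_k,\lambda_k)_k$ a *chain* if each $\lambda_k$ is a finitely supported probability measure with

$$y_k=\int x\,d\lambda_k,\qquad y_{k+1}=\int\mathcal F(x)\,d\lambda_k .$$

We write $Y_k=(y_k,y_{k+1})$ and $f(\lambda)=\int f\,d\lambda$. The exact trajectory is the chain with $\lambda_k=\delta_{z_k}$.

A *frame* is a triple $(V,\nu,e)$ formed by a subspace, a seminorm on $\mathbb R^n$ and a function with $e(x)\ge\max\{Q(\hat x),e(0)\}$, such that

$$|(Q-Q_V)(\hat x-\hat x')|\lesssim\nu(x-x')\,\big(e(x)+e(x')\big)\quad\text{whenever }\nu(x),\nu(x')\le5. \tag{II.3}$$

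The *root* frame is $V=\mathbb R^n$, $\nu=0$, $e(x)=Q(\hat x)$. Every other frame will be obtained from it in at most $n+1$ steps, so the constant in (II.3) will depend only on $n$.

Taking $x'=0$ in (II.3), and then using $2[\hat x,\hat x']_V=Q_V(\hat x)+Q_V(\hat x')-Q_V(\hat x-\hat x')$, we obtain

$$|Q_V(\hat x)|\lesssim e(x),\qquad[\hat x,\hat x']_V\lesssim e(x)+e(x')\qquad\text{if }\nu(x),\nu(x')\le5. \tag{II.4}$$

The second bound is one-sided. By bilinearity it can be averaged in $x$ and in $x'$.

Fix $r_{\min}>0$, and call the numbers $2^jr_{\min}$, $j\ge0$, *radii*. Given a chain, a frame cuts a finite interval of indices into consecutive *runs*, as follows.

- A run starting at $a$ has as its radius $r$ the largest radius not exceeding $\|Py_a\|$, or $r_{\min}$ if there is none.
- It contains the subsequent indices $k$ for as long as $\|Py_k\|\le4r$ and, if $r>r_{\min}$, also $\|Py_k\|\ge r/2$.

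**Lemma II.3.** *Suppose that for all $k$ in an interval $I$ the measure $\lambda_k$ is supported in $\{\nu\le5\}$ and $\|Py_k\|\le R$, where $R\ge r_{\min}$. Then the radii of the runs of $I$ satisfy*

$$\sum_{\rm runs}r^2\lesssim R^2+\sum_{k\in I}e(\lambda_k).$$

*Proof.* Averaging (II.4) gives $\|Py_k\|^2-\|Py_{k+1}\|^2\lesssim e(\lambda_k)$. Hence the total variation of $\|Py_k\|^2$ on $I$ is $\lesssim R^2+\sum_Ie(\lambda_k)$. Between the start of a run of radius $r$ and the start of the next one, $\|Py_k\|^2$ changes by at least $3r^2/4$. The last run has $r\le R$. ∎

A *segment at radius $r$* in a frame is a list of consecutive measures of a chain, all supported in $\{x:\nu(x)\le5,\ \|Px\|\le5r\}$. A *reference* is a segment $\lambda'_0,\dots,\lambda'_{m-1}$, with $m\ge1$, whose points $w_j=Py'_j$ satisfy $r/2\le\|w_j\|\le4r$ for $0\le j\le m$.

A reference determines $\beta,\Pi,U$ through Lemma II.2. We set

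$$\kappa\stackrel{\text{def}}{=}\frac1m\Big(r^2+\sum_{j<m}e(\lambda'_j)\Big),\qquad b(x)\stackrel{\text{def}}{=}\beta\big(Px,P\mathcal F(x)\big),$$

and define the corresponding *child at radius $r$* by

$$V'=V\cap\ker\Pi,\qquad\nu'(u)=\max\{\nu(u),\|Pu\|/r\},\qquad e'=e+\kappa+b. \tag{II.5}$$

The *terminal child at radius $r$* needs no reference. It is given by (II.5) with $\Pi=P$, $\kappa=r^2$ and $b=0$, and it has no children. A non-terminal child has $\dim V'<\dim V$, so there are at most $n+1$ generations below the root.

**Lemma II.4.** *Let $(V',\nu',e')$ be a child at radius $r$ of a frame $(V,\nu,e)$.*

*(i) Every segment $(\lambda_k)_{k\in I}$ at radius $r$, of any chain, satisfies*

$$\sum_{k\in I}e'(\lambda_k)\lesssim r^2+\sum_{k\in I}e(\lambda_k)+\kappa|I|.$$

*(ii) If the child is not terminal, then (II.1) holds with $\kappa$ in place of $\kappa_0$.*

*(iii) The child is a frame.*

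*Proof.* (i) This is immediate for a terminal child. Otherwise write $I=\{a,\dots,c-1\}$ and note that $b(x)=\frac1m\sum_j|[\hat x,Y'_j]_V|$. By (II.4), $[\hat x,Y_j']_V\le C_n(e(x)+e(\lambda_j'))$ on the support of $\lambda_k$. If $\xi\le t$ and $t\ge0$, then $|\xi|\le2t-\xi$. Therefore

$$\sum_{k\in I}b(\lambda_k)\le2C_n\Big(\sum_{k\in I}e(\lambda_k)+\kappa|I|\Big)-\frac1m\sum_{k\in I}\sum_{j<m}[Y_k,Y'_j]_V .$$

The double sum telescopes to

$$\Big\langle P(y_a-y_c),\sum_{j<m}w_j\Big\rangle+\Big\langle\sum_{k\in I}Py_{k+1},\,w_0-w_m\Big\rangle .$$

We have $\|Py_k\|\le5r$ on $I$. By Jensen's inequality and the first bound in (II.4), $\|Py_c\|^2\lesssim r^2+e(\lambda_{c-1})$. So the double sum, divided by $m$, is in absolute value $\lesssim r^2+e(\lambda_{c-1})+|I|r^2/m$. Since $r^2/m\le\kappa$, (i) follows.

(ii) By convexity, $\beta(w_j,w_{j+1})\le b(\lambda'_j)$. Applying (i) to the reference itself gives $\kappa_0\lesssim\kappa$.

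(iii) Since $b(0)=0$, we have $e'(x)\ge\max\{Q(\hat x),e'(0)\}$. Let $\nu'(x),\nu'(x')\le5$, and put

$$t=\nu'(x-x')\le10,\quad u=P(x-x'),\quad v=P(\mathcal F(x)-\mathcal F(x')),\quad E=|(Q-Q_V)(\hat x-\hat x')| .$$

Then $E\lesssim t(e(x)+e(x'))$ and $\|u\|\le tr$. Since $Q(\hat x-\hat x')\ge0$, also $\|v\|^2\le t^2r^2+E$. It remains to bound

$$G=|(Q_V-Q_{V'})(\hat x-\hat x')|=\big|\|\Pi u\|^2-\|\Pi v\|^2\big| .$$

If $E\ge t^2r^2$, then $G\le2E$. Otherwise $\|u\|+\|v\|\le3tr$. For a terminal child this gives $G\le9t^2r^2\lesssim t\kappa$. For a non-terminal child, (ii) gives

$$G\le3tr\,\|\Pi v-U\Pi u\|\lesssim t\big(b(x)+b(x')+\kappa\big).$$

In all cases $E+G\lesssim t(e'(x)+e'(x'))$, which is (II.3) for the child. ∎

### C. Proof of Theorem II.1

We may assume $z^\star=0$ and $D=1$. Fix a horizon $s$, take $r_{\min}=\varepsilon/9$, and consider the exact trajectory. The root frame cuts $\{0,\dots,s-1\}$ into runs.

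Call a run *final* if it is a singleton or has radius $r_{\min}$. For any other run $I$, with radius $r$, use all its measures except the last as a reference. Then $\kappa|I|\le2(r^2+\sum_Ie(z_k))$. The resulting child cuts $I$ into runs again, and we continue in the same way. If $V=\{0\}$, the only run has radius $r_{\min}$, so the process stops after at most $n$ generations.

At the root, $\|z_k\|\le1$ and $\sum_ke(z_k)\le1$. Apply Lemmas II.3 and II.4(i) once per generation, with $R=4r$ for the child that receives a run of radius $r$. This gives

$$\sum_{\text{final runs }I}\Big(r_I^2+\sum_{k\in I}e_I(z_k)\Big)\lesssim1, \tag{II.6}$$

where $r_I$ is the radius of $I$ and $e_I$ belongs to the frame that cut it. In particular the number of final runs is $\lesssim\varepsilon^{-2}$.

Singletons satisfy the claim. Consider a final run $I$ of radius $r_{\min}$, cut by a frame with subspace $V$. The references that led to this frame provide projectors $\Pi_i$, whose ranges decompose $V^\perp$ orthogonally, and orthogonal maps $U_i$ of these ranges. Let $U$ act as $U_i$ on the range of $\Pi_i$ and as the identity on $V$. If $k,k+1\in I$, then both indices lie in all the enclosing runs, whose radii exceed $r_{\min}$. So Lemma II.4(ii) gives

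$$\|(\mathrm{Id}-P)(z_{k+1}-Uz_k)\|\le C_n\,e_I(z_k)/r_{\min}.$$

Subdivide $I$ greedily into maximal intervals $\{a,\dots,c\}$ such that $C_n\sum_{a\le k<c}e_I(z_k)\le r_{\min}^2$. Each of these, except the last, carries a sum of $e_I$ larger than $r_{\min}^2/C_n$. By (II.6), the total number of intervals is still $\lesssim\varepsilon^{-2}$. On each of them,

$$\|z_k-U^{k-a}z_a\|\le r_{\min}+\|Pz_k\|+\|Pz_a\|\le9r_{\min}=\varepsilon .$$

Finally let $s\to\infty$. Along a subsequence, the number of intervals is constant, each endpoint is constant or tends to infinity, and each matrix $U$ converges. The limit is the required partition of $\mathbb N$. ∎

## III. Linear prediction for first-order methods

Theorem II.1 does not by itself give an algorithm, because its matrices are computed from the trajectory that we want to predict. We now show that the frames can be learnt from predicted points alone.

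**Theorem III.1.** *There is a deterministic algorithm with the following property. It receives $z_0\in\mathbb R^n$, an integer $s\ge2$, $\varepsilon\in]0,1]$, exact black-box access to $\mathcal F\in\mathbf{FoM}$, and a number $D>0$ such that some fixed point lies within distance $D$ of $z_0$. It evaluates $\mathcal F$ at no more than*

$$C_n\,\varepsilon^{-2n}(\log s)^{2n}$$

*points, and returns $y_0,\dots,y_s$ with $\|y_k-z_k\|\le\varepsilon D$ for all $k\le s$.*

### A. The scheme

We first describe the scheme when $\mathcal F(0)=0$ and $\|z_0\|\le1$. Part C removes this assumption.

Each non-terminal frame keeps one *current child* for each radius, initially the terminal one. The root cuts the indices into runs. A run of radius $r$ is passed to the current child at radius $r$, which cuts it again unless it is terminal, and so on. Cutting uses no future information. Hence $y_0,\dots,y_k$ determine the nested runs that contain $k$, and a terminal frame in which $\nu(y_k)\le4$.

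Fix $\theta\in]0,1]$. In a terminal frame, $\nu(u)=\max_i\|P_iu\|/r_i$, with at most $n+1$ terms and $P_0=\mathrm{Id}$. Thus $\nu$ is within a factor $\sqrt{n+1}$ of the Euclidean norm $(\sum_i\|P_iu\|^2/r_i^2)^{1/2}$. The *grid* of the frame is a fixed cubic lattice of side $\theta/\sqrt n$ for this Euclidean norm. Its cubes have $\nu$-diameter at most $\theta$, and the number of its points in $\{\nu\le5\}$ is $\lesssim\theta^{-n}$.

---

**Algorithm 1:** Linear prediction with learnt frames

**Initial:** Let $r_{\min}=s^{-1/2}$, $k=0$, $y_0=z_0$.

**Repeat:**

- *Test.* Examine, from the root down, the runs that contain $k$ and have first index $a<k$ and radius $r>r_{\min}$. Let $(V,\nu,e)$ be the frame that cut the run, and let $\kappa$ belong to its current child at radius $r$. If
$$\frac1{k-a}\Big(r^2+\sum_{j=a}^{k-1}e(\lambda_j)\Big)<\frac\kappa2,$$
replace this child, and all its descendants, by the child with reference $\lambda_a,\dots,\lambda_{k-1}$. Then start a new pass from $k=0$.
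- *Predict.* Write $y_k=\sum_ic_ix_i$ as a convex combination of at most $n+1$ vertices of one cube of the grid of the terminal frame. Set
$$\lambda_k=\sum_ic_i\delta_{x_i},\qquad y_{k+1}=\sum_ic_i\mathcal F(x_i),\qquad k\leftarrow k+1 .$$

**Until:** $k=s$.

---

Values of $\mathcal F$ are stored, so no point is evaluated twice, and the test uses only stored values. As in [1], each prediction is a linear combination of known values of $\mathcal F$. Here the points $x_i$ come from an adaptive grid instead of being the latest iterates. The arithmetic cost is still at least linear in $s$.

The measure $\lambda_k$ is supported in $\{\nu\le5\}$ for its terminal frame. By (II.5), the measures along any run therefore form a segment at the radius of that run. In particular, every reference used in the test is valid.

### B. Error and number of evaluations

Define

$$\Delta_k\stackrel{\text{def}}{=}\tfrac12\iint Q(\hat x-\hat x')\,d\lambda_k(x)\,d\lambda_k(x')\ \ge0,$$

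which is the variance of $x$ minus that of $\mathcal F(x)$ under $\lambda_k$. Averaging $\|\mathcal F(x)-\mathcal F(z)\|^2\le\|x-z\|^2$ over $\lambda_k$ gives

$$\|y_{k+1}-\mathcal F(z)\|^2\le\|y_k-z\|^2+\Delta_k\qquad\text{for all }z. \tag{III.1}$$

This is a form of the transportation formula for monotone operators [14].

**Proposition III.2.** *Let $\mathcal F(0)=0$, $\|z_0\|\le1$ and $\theta=c_n\varepsilon^2$, with $c_n>0$ small enough. Then Algorithm 1 terminates, uses $\lesssim\varepsilon^{-2n}(\log s)^{2n}$ evaluations, and its last pass satisfies $\|y_k-z_k\|\le\varepsilon$ for all $k\le s$.*

*Proof.* Consider any pass and any $t\le s$ such that $\lambda_0,\dots,\lambda_{t-1}$ have been computed in it. Put $\Sigma=\sum_{k<t}\Delta_k$. By (III.1) with $z=z_k$ and with $z=0$,

$$\|y_k-z_k\|^2\le\Sigma,\qquad\|y_k\|^2\le1+\Sigma\qquad(k\le t). \tag{III.2}$$

For the root frame, $e(\lambda_k)=\|y_k\|^2-\|y_{k+1}\|^2+\Delta_k$. Hence $\sum_{k<t}e(\lambda_k)\le1+\Sigma$.

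Let $I$ be a run of $\{0,\dots,t-1\}$ at any generation, with radius $r$, cut by a frame $(V,\nu,e)$. Let $\kappa$ belong to the current child at radius $r$, so that $\kappa\le r^2$. If $r=r_{\min}$, the child is terminal and $\kappa|I|=|I|/s$. If $r>r_{\min}$, no replacement occurred at the last index of $I$, so $\kappa(|I|-1)\le2(r^2+\sum_Ie(\lambda_k))$. In both cases Lemma II.4(i) gives

$$\sum_{k\in I}e'(\lambda_k)\lesssim r^2+\sum_{k\in I}e(\lambda_k)+|I|/s .$$

We combine this with Lemma II.3 through the at most $n+1$ generations, taking $R^2=1+\Sigma$ at the root and $R=4r$ afterwards. If $e_k$ denotes the function of the terminal frame used at time $k$, the result is

$$\sum_{k<t}e_k(\lambda_k)\lesssim1+\Sigma .$$

A terminal frame has $V=\{0\}$, and the support of $\lambda_k$ has $\nu$-diameter at most $\theta$. So (II.3) gives $\Delta_k\lesssim\theta\,e_k(\lambda_k)$, and therefore $\Sigma\le C_n\theta(1+\Sigma)$. Choose $c_n$ so that $C_n\theta\le\varepsilon^2/2$. Then $\Sigma\le\varepsilon^2$, and (III.2) gives the error bound, together with $\|y_k\|\le\sqrt2$ in every pass.

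It remains to count frames. Put $\ell=\log_2s\ge1$. All radii that occur lie in $[s^{-1/2},\sqrt2]$, so at most $\ell$ of them exceed $r_{\min}$. For a given frame and radius, $\kappa$ starts at $r^2$, is at least halved by each replacement, and never falls below $r^2/s$. Hence there are at most $\ell$ replacements.

Over the whole execution, a non-terminal frame thus has at most $\ell^2$ non-terminal children and uses at most $2\ell$ terminal ones. A non-terminal frame of generation $n$ has $V=\{0\}$ and uses only its terminal child at radius $r_{\min}$. So there are finitely many passes, and at most

$$\sum_{i<n}2\ell^{2i+1}+\ell^{2n}\le(2n+1)\ell^{2n}$$

terminal frames are used. Each accounts for $\lesssim\theta^{-n}$ evaluations. ∎

### C. Proof of Theorem III.1

We first find an approximate fixed point by the standard cutting-plane argument, cf. [12]. Let $z^\star$ be a fixed point within distance $D$ of $z_0$, put $\eta=\varepsilon D/(2s)$, and let $K$ be the ball of radius $2D$ about $z_0$.

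Evaluate $g=\bar z-\mathcal F(\bar z)$ at the centroid $\bar z$ of $K$. If $\|g\|\le\eta$, stop. Otherwise intersect $K$ with $\{x:\langle g,\bar z-x\rangle\ge0\}$ and repeat.

The inequality $\|\mathcal F(\bar z)-z^\star\|\le\|\bar z-z^\star\|$ gives $\langle g,\bar z-z^\star\rangle\ge\|g\|^2/2$. So $K$ always contains the ball of radius $\eta/2$ about $z^\star$. By Grünbaum's theorem [15], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. The process therefore stops after $\lesssim\log(s/\varepsilon)$ evaluations.

The map $\mathcal F+g$ is non-expansive and fixes $\bar z$. Its first $s$ iterates from $z_0$ differ from those of $\mathcal F$ by at most $s\eta=\varepsilon D/2$. Translate $\bar z$ to the origin, rescale by $2D$, and apply Proposition III.2 to this map with accuracy $\varepsilon/4$. The total error is at most $\varepsilon D$. ∎

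## IV. Lower bounds

Recall that $\mathcal F$ is firmly non-expansive if $2\mathcal F-\mathrm{Id}$ is non-expansive, as proximal mappings and Douglas–Rachford operators are.

**Theorem IV.1.** *Let $n\ge2$ and $d=\lfloor n/2\rfloor$.*

*(i) If $n$ is odd, there are arbitrarily small $\varepsilon$, and corresponding $\mathcal F\in\mathbf{FoM}$, $z_0$ and $z^\star$, for which the partition in Theorem II.1 needs at least $c_n\varepsilon^{-2+8/(n+3)}$ intervals, with $c_n>0$.*

*Next, consider a deterministic algorithm with the inputs of Theorem III.1 that approximates just $z_s$ within $\varepsilon D$, for every firmly non-expansive $\mathcal F\in\mathbf{FoM}$. In the worst case:*

*(ii) if $\varepsilon\le1/3$, it makes more than $\frac14\log_2s-1$ evaluations;*

*(iii) if $p\ge2$ is an integer, $\varepsilon<1/(4dp^2)$ and $s$ is large enough in terms of $n,p,\varepsilon$, it makes at least $p^d$ evaluations.*

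Part (iii) gives a lower bound of order $\varepsilon^{-d/2}$, so the power of $1/\varepsilon$ in Theorem III.1 must grow linearly with $n$.

*Proof.* Parts (i) and (iii) use the same rotation. Identify the first $2d$ coordinates with $\mathbb C^d$. For real $t$, let $W^t$ multiply the $l$-th complex coordinate by $\exp(2\pi\mathrm it/p^l)$ and fix the remaining real coordinate, if there is one. Put

$$m=p^d,\qquad c_j=W^j(1,\dots,1)/\sqrt d\in\mathbb C^d,\qquad\sigma=4/(p\sqrt d).$$

For $0\le i<j<m$, look at the first $l$ such that $p^l$ does not divide $j-i$. That coordinate alone gives $\|c_i-c_j\|\ge2\sin(\pi/p)/\sqrt d\ge\sigma$.

(i) Let $p\ge4$, $\mu=1-1/m$ and $h=\sigma/(3\sqrt m)$. For $0\le k\le m$ set $z_k=(\mu^kc_k,h_k)$, where $h_k=h$ if $k\equiv n \pmod{n+1}$ and $h_k=0$ otherwise.

For $k<m$ we have $\mu^k\ge1/3$, so the points $\mu^kc_k$ and $0$ are pairwise at least $\sigma/3$ apart. One step lowers each of their squared distances by at least $(1-\mu^2)\sigma^2/9\ge h^2$. The last coordinate adds at most $h^2$. Hence the map $z_k\mapsto z_{k+1}$, $0\mapsto0$ is non-expansive, and by Kirszbraun's theorem [16] it extends to a non-expansive map of $\mathbb R^n$. Here $z^\star=0$ and $D=1$.

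Take $\varepsilon=2^{-n-1}h$. The characteristic polynomial of an orthogonal matrix is monic, and the absolute values of its coefficients sum to at most $2^n$. If one interval of the partition contained a block of indices with last coordinates $0,\dots,0,h$ ($n$ zeros), the Cayley–Hamilton theorem would give $h\le2^n\varepsilon$, which is false. So there are at least $\lfloor m/(n+1)\rfloor$ intervals. Since $\varepsilon$ is a constant multiple of $p^{-1-d/2}$ and $2d/(d+2)=2-8/(n+3)$, letting $p\to\infty$ proves (i).

(ii) We use a bisection adversary, in the manner of [17]. Let $z_0=0$, $D=\sqrt2$ and $\gamma=2/\sqrt s$. For $t\in[0,1]$ and $x\in\mathbb R^n$ with coordinates $x_1,x_2,\dots$, define

$$\Phi_0(x)=\gamma|x_2-t|+\iota_{[-1,1]}(x_1),\qquad\Phi_\pm(x)=\max\{\Phi_0(x),\tfrac{\gamma^2}2(1\pm x_1)\},$$

where $\iota$ is the indicator function. If $|x_2-t|\ge2\gamma$, then $\mathrm{prox}_{\Phi_0}$ clips $x_1$ to $[-1,1]$ and moves $x_2$ by $\gamma$ towards $t$. At the resulting point $\Phi_\pm=\Phi_0$, while $\Phi_\pm\ge\Phi_0$ everywhere. So $\mathrm{prox}_{\Phi_+}$ and $\mathrm{prox}_{\Phi_-}$ both return this point, which depends on $t$ only through the sign of $x_2-t$.

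Suppose there are at most $\frac14\log_2s-1$ evaluations. Keep an interval of possible values of $t$, initially $[0,1]$. At the $j$-th query, retain its first or last quarter, whichever is farther from $x_2$. That quarter is at distance at least $4^{-j}\ge2\gamma$ from $x_2$. Thus some $t$ makes all answers consistent with both $\mathrm{prox}_{\Phi_+}$ and $\mathrm{prox}_{\Phi_-}$.

Both functions have minimum $0$, attained within distance $D$ of $z_0$. The proximal point iterates satisfy $\Phi(z_s)-\min\Phi\le D^2/(2s)=1/s$ [18]. Hence the first coordinate of $z_s$ is at most $-1/2$ for $\Phi_+$ and at least $1/2$ for $\Phi_-$. No output is within $\sqrt2/3$ of both points.

(iii) Let $B$ be the unit ball, $\tau=\sigma^2/8\le1/2$, $K_j=\{x:\langle x,c_j\rangle\le1-\tau\}$ and $\alpha=2m/s$. With $P_B,P_{K_j}$ the projections onto these sets, the maps

$$\mathcal F=\tfrac12(\mathrm{Id}+W^\alpha P_B),\qquad\mathcal F_j=\tfrac12(\mathrm{Id}+W^\alpha P_{K_j}P_B)\qquad(0\le j<m)$$

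are firmly non-expansive and fix $0$. Take $z_0=c_0$ and $D=1$.

Points of $B\setminus K_j$ are at distance less than $\sigma/2$ from $c_j$, so these $m$ caps are disjoint. If the algorithm makes fewer than $m$ evaluations on $\mathcal F$, some $\mathcal F_j$ therefore gives the same answers. Let $z_k$ and $z'_k$ be the iterates of $\mathcal F$ and $\mathcal F_j$, which stay in $B$, and let $t_k=\operatorname{dist}(z'_k,K_j)$. Then

$$\|z_k-z'_k\|\le\tfrac12\sum_{i<k}t_i,\qquad\|z'_{k+1}\|^2\le\tfrac12\|z'_k\|^2+\tfrac12\|P_{K_j}z'_k\|^2\le\|z_k'\|^2-(1-\tau)t_k .$$

On $B$, the map $\mathcal F$ multiplies the $l$-th coordinate by $\cos(\pi\alpha/p^l)\exp(\pi\mathrm i\alpha/p^l)$. As $s\to\infty$, it follows that $z_k=W^{km/s}c_0+o(1)$ uniformly in $k\le s$. So $\|z_s\|\to1$, and $\operatorname{dist}(z_k,K_j)\ge\tau-o(1)$ for some $k<s$.

The first inequality now gives $\sum_{i<s}t_i\ge\tau-o(1)$, and the second gives $\|z'_s\|\le1-\tau/4+o(1)$. Since $\tau/4=1/(2dp^2)>2\varepsilon$, no output is within $\varepsilon$ of both $z_s$ and $z_s'$ when $s$ is large. ∎

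For fixed $n\ge2$ and $\varepsilon\le1/3$, the deterministic cost of predicting $s$ steps thus lies between constant multiples of $\log s$ and $(\log s)^{2n}$. We have not determined the exact power. We also do not know whether randomisation allows a bound that is polynomial in $n$, $1/\varepsilon$ and $\log s$.
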